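# The Price of Polynomial Time in Generalized Contextual Bandits With Latent Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a generalized contextual bandit with latent features, the reward is a monotone link applied to the sum of a linear score, a latent effect and noise. We ask whether a polynomial-time algorithm can match the Bayesian regret of exact posterior sampling in this model. If continuous learning with errors (CLWE) is hard, it cannot, even for a fixed set of $K$ actions with i.i.d. Gaussian features of dimension $d=K^{\varepsilon}$ and a horizon $T\le\mathrm{poly}(K)$. For a link with a flat piece, latent effects on a fine grid and polynomially small Gaussian noise, exact sampling has regret $O(d)$, while every polynomial-time algorithm has regret $\Omega(\min\{K,T\})$. For a Gaussian-mixture noise and $T\ge K$, the two bounds are $\tilde O(d\sqrt{T/K})$ and $\Omega(\sqrt{KT})$. Algorithms that ignore the features attain both lower bounds. For the sigmoid link, a similar instance with $d\approx\sqrt T$ and $K=T^2$ gives $\tilde O(\sqrt T)$ against $(1-o(1))T$. Conversely, suppose the link is invertible and Lipschitz, and the latent effects and noise are i.i.d. with known laws. If any algorithm has regret at most $R\ge1$, then a polynomial-time algorithm has regret $\tilde O(d^{7/6}R^{1/3}T^{5/6})$, for arbitrary bounded features and any $K$.**

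***Index Terms*—Computational–statistical gap, generalized contextual bandit, latent features, learning with errors, posterior sampling.**

## I. Introduction

Recommender systems describe items by features so that they need not try every item. The description is never complete, and a user's opinion reaches the system only through a signal such as reading time. Xu, Xie and Lui [1] modeled both facts. In their model, a user evaluates item $a$ by an observed score $x_a^{\mathrm T}\theta$ plus a latent effect and noise, and a monotone link turns the evaluation into a reward.

*Example 1:* A news app has $K$ articles. Its reward is the reading time, which saturates at the end of the article, plus a bonus if the article is shared. Half of the articles have a hidden defect and are abandoned early. The others are read in full, and only the very best are shared. Short reading times mostly reflect the defect, and full reading times all look alike. The features are then of little help.

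*Example 2:* Take Example 1, but let each latent effect be a multiple of a tiny step $h$, with noise that is smaller still. A short reading time now reveals $x_a^{\mathrm T}\theta$ modulo $h$. In dimension $d$, some $O(d)$ such residues determine $\theta$, and hence the few articles worth trying. The posterior draws this conclusion automatically. Drawing it quickly is a lattice problem.

Two questions run through [1]. *Can the dependence of the regret on $K$ be removed? How much decision accuracy must be traded for computational efficiency?* For the first, [1] gives a statistical lower bound $\Omega(\sqrt{KT})$ for an unfavorable instance. For the second, it approximates its exact sampler GCL-PS by Markov chain Monte Carlo (MCMC), and bounds the loss under the hypothesis that the chain is accurate. We show that the questions are connected: the whole dependence on $K$ can be the price of efficiency.

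Our contributions are as follows. The action set is fixed, the prior is correct, and all computational lower bounds assume that CLWE is hard.

1. With Gaussian features and preferences, rounding the latent effects to a fine grid does not help any polynomial-time algorithm (Theorem 1). It can help GCL-PS a great deal (Lemma 1).
2. For a saturating link, GCL-PS beats every polynomial-time algorithm by a factor $\tilde\Omega(K/d)$ when $K\le T\le\mathrm{poly}(K)$. No such algorithm gains more than a constant factor from the features (Theorem 2).
3. For the sigmoid link of [1], there is an instance where GCL-PS has regret $\tilde O(\sqrt T)$ and every polynomial-time algorithm has linear regret (Theorem 3). No efficient sampler meets the accuracy hypothesis of [1] there (Corollary 1).
4. For invertible Lipschitz links, and i.i.d. latent effects and noise with known laws, the dependence on $K$ can be removed efficiently whenever it can be removed at all, at a polynomial cost in the other parameters (Theorem 4).

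Our hard instances use discrete latent effects and high-resolution feedback. They are instances of the general model of [1], but not of its special case with Gaussian latent features.

Section II reviews earlier work, Section III gives the model, Section IV states the results, and Section V concludes. All proofs are in the Appendix.

## II. Related Work

To our knowledge, no regret separation between exact posterior sampling and all polynomial-time algorithms was known for monotone-link bandits with an explicit list of actions.

### A. Contextual Bandit Models and Algorithms

Generalized linear bandits without latent features admit efficient algorithms whose regret is at most logarithmic in $K$ [2], [3]. For linear rewards with latent features, Wang *et al.* [4] estimate the hidden part. Kim *et al.* [5] obtain regret $\tilde O(\sqrt{(d+d_h)T})$, where $d_h$ can be as large as $K-d$. The MOSS algorithm [6] uses no features and has regret $O(\sqrt{KT})$ for rewards in $[0,1]$.

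Russo and Van Roy [7] analyze exact posterior sampling through confidence bounds, and we use their decomposition. Approximate sampling succeeds under log-concavity [8], while some approximations with small error cause linear regret [9]. These results concern particular samplers.

### B. Computational Limits

Gupta *et al.* [10] show that posterior sampling is intractable for a prior that encodes a one-way function. Bandeira *et al.* [11] give lower bounds for cold-start MCMC. Hardness of sampling does not by itself bound regret, because a learner chooses its own data and need not sample. Computational barriers are also known for reinforcement learning with large state spaces [12] and for robust bandits [13].

CLWE was introduced by Bruna *et al.* [14] and related to standard learning with errors (LWE) by Gupte *et al.* [15]. Two estimation results are closest to our construction. Song *et al.* [16] use CLWE to show that neurons with a periodic link are statistically easy but computationally hard to learn. Diakonikolas *et al.* [17] use discrete additive noise to prove statistical-query lower bounds for linear regression. Our links are monotone, the periodicity comes from the latent effects, and the bounds cover all polynomial-time adaptive learners. We also borrow the shifting of the secret from Regev [18] and the change of measure from Auer *et al.* [19].

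Our algorithm combines barycentric spanners [20], removal of high-leverage points [21] and quantile regression [22]. Convex losses are known to tolerate mostly large independent noise on well-spread designs [23].

## III. Sequential Decision Model

### A. Decision Framework and Reward Model

There are $K$ actions with known features $x_a\in\mathbb R^d$. In each round $t\le T$, the decision maker picks any action $A_t$ and receives $g(V_t(A_t))$, where

$$V_t(a)=x_a^{\mathrm T}\theta+y_a+\epsilon_{t,a}.\tag{1}$$

The link $g:\mathbb R\to[0,1]$ is nondecreasing. The preference vector $\theta$, the i.i.d. latent effects $y_a$ and the i.i.d. noise terms $\epsilon_{t,a}$ are independent. Their laws and $g$ are known. This is the model of [1] with one latent coordinate of weight one, a fixed link and a common noise law.

Write $u_a=x_a^{\mathrm T}\theta$, $\mu_a=u_a+y_a$ and $\bar g(\mu)=\mathbb E\,g(\mu+\epsilon)$. An optimal action is $A^*=\arg\max_a\mu_a$.

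### B. Algorithms and Performance Metric

Let $\mathcal H_t$ consist of all features and the first $t$ actions and rewards. The Bayesian regret of an algorithm $\mathcal D$ is

$$R_T^{\rm Bay}(\mathcal D)=\mathbb E\sum_{t=1}^T\big[\bar g(\mu_{A^*})-\bar g(\mu_{A_t})\big].$$

When the features are random, the expectation covers them too.

GCL-PS draws $(\theta,y)$ from the exact posterior and plays the optimal action for that draw. For any algorithm, define its sampling error

$$\varepsilon_t=\mathbb E\,\big\|\mathbb P(A_t\in\cdot\mid\mathcal H_{t-1})-\mathbb P(A^*\in\cdot\mid\mathcal H_{t-1})\big\|_{TV}.$$

GCL-PS has $\varepsilon_t=0$. For an approximate sampler, $\varepsilon_t$ is at most its expected total variation distance from the posterior.

Polynomial time means time polynomial in $K$, $T$ and $d$. As is customary for CLWE, reals are read to polynomially many bits and rounding errors are suppressed.

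### C. Hardness Assumption

A CLWE sample with secret $\omega$ and noise level $\beta$ is a pair

$$\big(\bar x,\ \sqrt d\,\bar x^{\mathrm T}\omega+\beta e\bmod 1\big),\qquad \bar x\sim\mathcal N(0,I_d),\quad e\sim\mathcal N(0,1).$$

The secret is uniform on the unit sphere and is shared by all samples. In a *null* sample, the second entry is independent and uniform on $[0,1)$.

*Assumption 1:* For every constant $c$, all large $d$ and $\beta\ge d^{-c}$, no algorithm running in time $d^c$ distinguishes CLWE samples from null samples with advantage $d^{-c}$.

Bruna *et al.* [14] base the hardness of this problem on the worst-case quantum hardness of approximating lattice problems within polynomial factors. The stronger *subexponential form* of the assumption replaces $d^c$ by $2^{d^\kappa}$ throughout, for some $\kappa>0$.

## IV. Algorithms and Regret Analysis

We first describe the effect of rounding the latent effects. We then apply it to two links, and finally design an efficient algorithm for invertible links.

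### A. Smooth and Rounded Instances

Put

$$N=KT,\qquad \Lambda=\ln N,\qquad h=N^{-4}.$$

In Sections IV-A to IV-C, we let $K\to\infty$ with $T\le K^{O(1)}$ and $\Lambda^4\le d\le K$. We call $d$ *hard* if Assumption 1 holds and $d\ge K^{\Omega(1)}$, or if its subexponential form holds and $d\ge\Lambda^{2/\kappa}$.

A *specification* consists of three objects that can be sampled or evaluated in polynomial time:

- a density $\psi$ whose total variation, as a function, is at most $2K$;
- a mean-zero integer random variable $\xi$ with $|\xi|\le2K$;
- a nonconstant link $g$.

Given a specification, draw independently

$$x_a\sim\mathcal N(0,I_d/d),\qquad\theta\sim\mathcal N(0,I_d),\qquad\tilde y_a\sim\psi,\qquad\epsilon_{t,a}=\xi_{t,a}+h^4G_{t,a},$$

where $G_{t,a}\sim\mathcal N(0,1)$. The *smooth instance* has $y_a=\tilde y_a$. The *rounded instance* has $y_a=h\lceil\tilde y_a/h\rceil$.

**Theorem 1:** Let $d$ be hard. For every specification and every polynomial-time algorithm, the regret on the rounded instance is at least the regret on the smooth instance minus $o(1)$.

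Thus every statistical lower bound for the smooth instance is a computational lower bound for the rounded one. GCL-PS is not subject to it, as the next lemma shows.

**Lemma 1:** Consider a rounded instance with $\tilde y_a\le0$ and $\pi:=\mathbb P(\tilde y_a\ge-1/\Lambda)\ge K^{-1/2}$. Suppose that, with probability at least $1/2$, the link is strictly increasing on $[y_a-3K,y_a+3K]$. Then the number $D$ of distinct actions played by any algorithm satisfies

$$\mathbb E D\le O(d+\Lambda/\pi)+\sum_{t\le T}\varepsilon_t .$$

### B. A Saturating Link

The following instance formalizes Examples 1 and 2.

*Instance A:* Let $B=N^2$, and let $\tau$ be the upper $1/K$ quantile of $\mathcal N(0,1)$. Write $[v]_0^1=\min\{1,\max\{0,v\}\}$. Take

$$\psi=\tfrac12\mathrm{Unif}[-1/K,0]+\tfrac12\mathrm{Unif}[-3B,-2B],$$

$$g(v)=\frac12\Big[\frac{v+4B}{3B}\Big]_0^1+\frac12\Big[\frac{v-\tau'}{h}\Big]_0^1 .$$

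There are two versions.

- (a) *Gaussian noise:* $\xi=0$ and $\tau'=\tau$.
- (b) *Mixture noise, for $T\ge K$:* let $\Delta=\frac1{25}\sqrt{K/T}$ and $\tau'=\tau+K$. The variable $\xi$ takes each of the values $\pm2K$ with probability $1/4$, each of $\pm K$ with probability $\Delta$, and is zero otherwise.

**Theorem 2:** Let $d$ be hard. The Bayesian regret on rounded Instance A satisfies the following bounds.

| Version | GCL-PS | Every polynomial-time algorithm |
|---|---|---|
| (a) | $O(d)$ | $\Omega(\min\{K,T\})$ |
| (b) | $O(d\Lambda\sqrt{T/K})$ | $\Omega(\sqrt{KT})$ |

Both lower bounds are attained, up to constants, by polynomial-time algorithms that ignore the features.

Take $T=K$ in version (a). Under Assumption 1, GCL-PS can have regret $O(T^\varepsilon)$ for any fixed $\varepsilon>0$, while every efficient algorithm has linear regret. Under the subexponential form, the regret of GCL-PS can be polylogarithmic. Version (b) shows that the rate $\sqrt{KT}$ of [1, Theorem 2] can be forced by computation alone.

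### C. The Sigmoid Link

*Instance B:* Let $K=T^2$, $d=\lceil\sqrt T\ln T\rceil$ and $\tau=\lceil1.6\sqrt{\ln T}\rceil$. Take $\psi=\mathrm{Unif}[-d,0]$, $\xi=0$ and $g(v)=1/(1+e^{\tau-v})$.

Moving the offset $\tau$ into the latent effects gives exactly the link used in the synthetic experiments of [1].

**Theorem 3:** On rounded Instance B, GCL-PS has regret $O(\sqrt T\ln^3T)$. Under Assumption 1, every polynomial-time algorithm has regret $(1-o(1))T$.

**Corollary 1:** Under Assumption 1, every polynomial-time algorithm on rounded Instance B has $\frac1T\sum_t\varepsilon_t\ge\frac12-o(1)$.

The guarantee in [1, Theorem 4] requires sampling error at most $\eta/\sqrt t$ in round $t$. By Corollary 1, an efficient sampler can meet this requirement on Instance B only with $\eta=\Omega(\sqrt T)$, and the guarantee is then linear in $T$.

### D. An Efficient Algorithm for Invertible Links

The dimension is small in Theorem 2 and large in Theorem 3. We show that this difference is necessary. We return to the general model (1), with arbitrary fixed features and arbitrary latent and noise laws.

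*1) Algorithm Design:* The algorithm estimates the scores of all but a few actions, forms a shortlist, and runs MOSS on it. Given $R,L\ge1$, set

$$\Gamma=\ln(2dL^6T^3),\qquad\delta=(d^7\Gamma^3R^2/T)^{1/6},\qquad n=\lceil R/\delta\rceil,$$

$$\alpha=\frac{\delta}{nd^2\sqrt\Gamma},\qquad\eta=\frac{\alpha^2}{256\,d\Gamma},\qquad J=\Big\lceil\frac{2d\Gamma}{\eta}\Big\rceil,\qquad\lambda=(L^2T)^{-2}.$$

If $\delta$ exceeds a small absolute constant, the algorithm plays arbitrarily. Otherwise let $Z=y_a+\epsilon_{t,a}$, and let $[z,z+w]$ be a shortest interval with $p:=\mathbb P(Z\in[z,z+w])\ge\alpha$. Define

$$q=\mathbb P(Z<z)+p/2,\qquad\rho(r)=(q-\tfrac12)r+\tfrac12|r|.$$

The numbers $z$ and $q$ depend only on the known laws and the parameters above, and are given as inputs.

A *spanner* of a finite set of vectors is a subset of at most $d$ of them that represents each of the others with coefficients in $[-2,2]$. One can be found in polynomial time [20].

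**Algorithm 1: GCL-QR (shortlisting by quantile regression)**

1. For $j=1,\dots,J$, remove a spanner $S_j$ from the remaining actions, while any remain. Put $S_0=\bigcup_jS_j$.
2. Start from $S=S_0$ and maintain $M=\lambda I+\sum_{b\in S}x_bx_b^{\mathrm T}$. While some $b\in S$ has $x_b^{\mathrm T}M^{-1}x_b>\eta$, delete it from $S$.
3. Play each $b\in S$ once, and invert $g$ to obtain its evaluation $V_b$.
4. Solve the linear program $\hat\theta\in\arg\min_{\|\theta'\|_\infty\le L}\sum_{b\in S}\rho(V_b-z-x_b^{\mathrm T}\theta')$.
5. Run MOSS on $S_0$ together with the $n$ other actions of largest $x_a^{\mathrm T}\hat\theta$ (all of them, if fewer remain).

*2) Algorithm Analysis:*

**Theorem 4:** Suppose that $g$ is strictly increasing and $L$-Lipschitz with an efficiently computable inverse, that $\|x_a\|\le L$ for all $a$, and that $\mathbb P(\|\theta\|_\infty>L)\le1/T$. If some algorithm, efficient or not, has Bayesian regret at most $R$, then the polynomial-time algorithm GCL-QR has Bayesian regret

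$$O\big(d^{7/6}\,\Gamma^{1/2}R^{1/3}T^{5/6}\big).$$

The bound does not involve $K$. If $d$ and $R$ are $T^{o(1)}$ and $L\le\mathrm{poly}(T)$, it is $T^{5/6+o(1)}$. The small-dimension separation of Theorem 2(a) is therefore impossible for these links.

## V. Conclusion

If CLWE is hard, efficiency can cost the entire benefit of the features in a generalized contextual bandit with latent features. No improvement in MCMC, and no other polynomial-time method, avoids this on our instances. Invertible links limit the loss under the conditions of Theorem 4, but do not remove it. We have not determined the best exponents in Theorem 4, nor whether a regret gap exists for the Gaussian and inverse-gamma priors of [1].

## Appendix

### A. Preliminaries

In a smooth or rounded instance, let $\mathcal G$ be the event that:

- (G1) $\|\theta\|^2/d$ and all $\|x_a\|^2$ lie within $5\Lambda^{-3/2}$ of $1$;
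- (G2) $|u_a|\le3\sqrt\Lambda$ for all $a$;
- (G3) $|h^4G_{t,a}|\le h^3$ for all $t,a$.

Chi-square and Gaussian tail bounds, with $d\ge\Lambda^4$, give $\mathbb P(\mathcal G^c)=O(N^{-2})$.

Let $\bar\Phi$ be the standard Gaussian tail. Its hazard rate at $v$ is at most $|v|+1$. Hence, for $0\le v=O(\sqrt\Lambda)$, $v'=v+O(1/\Lambda)$ and $s=1+O(\Lambda^{-3/2})$,

$$\bar\Phi(v'/s)=(1+o(1))\,\bar\Phi(v).\tag{2}$$

The noise has a Gaussian component, so $\bar g$ is strictly increasing. The optimal action is therefore almost surely unique.

Suppose that intervals $[L_t(a),U_t(a)]\subseteq[0,1]$ are determined by $\mathcal H_{t-1}$, and contain $\bar g(\mu_a)$ for all $t,a$ with probability $1-O(1/T)$. On that event, the regret of round $t$ is at most $U_t(A^*)-L_t(A_t)$. Also $\mathbb EU_t(A^*)\le\mathbb EU_t(A_t)+\varepsilon_t$. As in [7], we obtain

$$R_T^{\rm Bay}\le\sum_t\mathbb E[U_t(A_t)-L_t(A_t)]+\sum_t\varepsilon_t+O(1).\tag{3}$$

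### B. Proof of Theorem 1

We turn a polynomial-time algorithm $\mathcal D$ into a distinguisher for CLWE with $\beta=h^4$. Given samples $(\bar x_a,z_a)_{a\le K}$, put $x_a=\bar x_a/\sqrt d$. Draw $\theta'\sim\mathcal N(0,I_d)$ and independent $y_a'$ from the rounded latent law, and set

$$\hat\mu_a=x_a^{\mathrm T}\theta'+y_a'+h(z_a-1).$$

Run $\mathcal D$ with rewards $g(\hat\mu_a+\epsilon_{t,a})$. Accept with probability equal to its average reward.

*Null samples.* The variables $y'_a+h(z_a-1)$ are i.i.d. and independent of the features and of $\theta'$. Their density is $\psi$ averaged over each grid cell, which is within total variation distance $2Kh$ of $\psi$. The simulated interaction is thus within $2K^2h$ of the smooth instance.

*CLWE samples.* Here $z_a-1=\sqrt d\,\bar x_a^{\mathrm T}\omega+h^4e_a-j_a$ for integers $j_a$ with $\mathbb E|j_a|\le\sqrt d+2$. Therefore

$$\hat\mu_a=x_a^{\mathrm T}(\theta'+hd\,\omega)+(y'_a-hj_a)+h^5e_a .$$

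Condition on the features, $\omega$ and $e$, which fixes every $j_a$. We remove the three shifts in turn.

- Replacing $\theta'+hd\,\omega$ by $\theta'$ costs at most $hd$ in total variation.
- Rounding commutes with shifts by multiples of $h$. So replacing $y'_a-hj_a$ by $y_a'$ costs at most the distance between $\psi$ and its shift by $hj_a$, which is at most $Kh|j_a|$.
- The terms $h^5e_a$ shift the Gaussian array $(h^4G_{t,a})$. Removing them costs at most $h(T\sum_ae_a^2)^{1/2}$.

What remains is the rounded instance. The expected total cost is $O(K^{5/2}h+h\sqrt N)$.

Both simulation errors are $o(1/T)$. Since $d$ is hard, the advantage of the distinguisher is also $o(1/T)$. The expected total rewards of $\mathcal D$ on the two instances therefore differ by $o(1)$. Finally, rounding upward does not decrease $\mathbb E\bar g(\max_a\mu_a)$. ∎

### C. Proof of Lemma 1

Write $\|r\|_h$ for the distance from $r$ to $h\mathbb Z$.

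*Step 1: Any $5d$ residues determine $\theta$.* We claim that, except with probability $O(N^{-2})$, no $v$ with $h\sqrt d\le\|v\|\le4\sqrt d$ satisfies $\|x_a^{\mathrm T}v\|_h\le2h^3$ for $5d$ different actions.

Take an $h^3$-net of this shell, of size at most $(12\sqrt d/h^3)^d\le h^{-4d}$. Under (G1), a violating $v$ gives a net point $v_0$ with $\|x_a^{\mathrm T}v_0\|_h\le4h^3$ for $5d$ actions.

For fixed $v_0$, the variables $x_a^{\mathrm T}v_0$ are independent Gaussians with standard deviation at least $h$. Their density modulo $h$ is at most $2/h$, so each inequality has probability at most $16h^2$. The union bound gives

$$h^{-4d}(16Kh^2)^{5d}\le h^d,$$

which proves the claim.

*Step 2: The optimal action has a high score.* Define $v_*$ by $\bar\Phi(v_*)=5\Lambda/(\pi K)$. Given $\theta$, the scores $u_a$ are i.i.d. $\mathcal N(0,\|\theta\|^2/d)$. By (2), except with probability $O(N^{-2})$, some action has $u_a\ge v_*$ and $y_a\ge-1/\Lambda$. Since all $y_a\le0$, this gives $u_{A^*}\ge v_*-1/\Lambda$.

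Let $\mathcal G'$ be the intersection of $\mathcal G$ with the events of Steps 1 and 2.

*Step 3: Counting.* Call a play *readable* if its reward has a unique preimage under $g$. Let $t_1$ be the first round by which $5d$ distinct actions have had a readable play, with $t_1=\infty$ if there is none.

The latent effect of a newly played action is independent of the past. With probability at least $1/2$, it satisfies the condition on $g$ in the lemma, and then the play is readable on $\mathcal G$. So the expected number of distinct actions played up to round $\min\{t_1,T\}$ is at most $10d+O(1)$.

At time $t_1$, use the history to choose $\hat\theta$ with $\|\hat\theta\|\le2\sqrt d$ and $\|V_t(a)-x_a^{\mathrm T}\hat\theta\|_h\le h^3$ for those $5d$ plays. Take $\hat\theta=0$ if there is no such vector. Both $y_a$ and $\xi_{t,a}$ lie in $h\mathbb Z$, so $\theta$ itself qualifies on $\mathcal G'$. Step 1 then gives $\|\hat\theta-\theta\|\le h\sqrt d$. On $\mathcal G'$, therefore,

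$$A^*\in\hat S:=\{a:x_a^{\mathrm T}\hat\theta\ge v_*-2/\Lambda\}\subseteq\{a:u_a\ge v_*-3/\Lambda\}.$$

By (2), the last set has expected size $O(\Lambda/\pi)$. The event $\{t>t_1\}$ is determined by $\mathcal H_{t-1}$, and on it so is $\hat S$. Hence

$$\mathbb P(t>t_1,\,A_t\notin\hat S)\le\mathbb P(t>t_1,\,A^*\notin\hat S)+\varepsilon_t\le O(N^{-2})+\varepsilon_t .$$

Sum over $t$, and use $D\le T$ outside $\mathcal G'$. ∎

### D. Proof of Theorem 2

Call an action *defective* if $\tilde y_a\le-2B$, and *sound* otherwise. A sound action with $\mu_a>\tau$ is a *hit*. Put $(p_0,p_1)=(0,1)$ in version (a), and $(p_0,p_1)=(\frac14,\frac14+\Delta)$ in version (b).

Add to $\mathcal G$ the condition that $|\mu_a-\tau|>2h$ for all $a$. This costs probability $O(Kh)$. On the resulting event, in both the smooth and the rounded instance, the following hold.

- A defective action pays less than $1/2$. Each of its rewards is within $1/T$ of its mean, because $g$ has slope $1/(6B)$ on $[-4B,-B]$.
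- A sound action pays $1/2$ or $1$. In version (a), it pays $1$ exactly when it is a hit. In version (b), it pays $1$ exactly when $\xi=2K$, or when $\xi=K$ and it is a hit.
- The mean reward of a sound action is within $N^{-2}$ of $(1+p_1)/2$ for a hit, and of $(1+p_0)/2$ otherwise.

*Upper bounds.* Lemma 1 applies with $\pi=1/2$, so GCL-PS has $\mathbb ED=O(d)$. We apply (3), giving unplayed actions the interval $[0,1]$.

In version (a), one play gives an interval of width $O(1/T)$. The regret is thus at most $\mathbb ED+O(1)=O(d)$.

In version (b), the same is true for defective actions. For a sound action, one play gives width $\Delta/2+O(1/T)$. By Hoeffding's inequality, its first $n_1=\lceil8\Lambda/\Delta^2\rceil$ plays reveal whether it is a hit, with error probability $O(N^{-4})$. The width is then $O(1/T)$. The regret is at most

$$(1+n_1\Delta/2)\,\mathbb ED+O(1)=O(d\Lambda/\Delta).$$

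Without features, playing each action once and keeping the best has regret $O(\min\{K,T\})$ in version (a). MOSS has regret $O(\sqrt{KT})$ in version (b).

*Lower bounds.* By Theorem 1, it suffices to treat an arbitrary algorithm on the smooth instance. In version (a), we restrict attention to the first $\min\{T,\lfloor K/20\rfloor\}$ rounds, and write $T$ for their number.

Given any $\theta$ satisfying (G1), the actions are independently hits with probability $(1+o(1))/(2K)$, by (2). So a hit exists with probability $1-e^{-1/2}+o(1)>0.39$.

Define an experiment $P_1$ by two changes:

- a defective action has evaluation $y_a+\epsilon_{t,a}$;
- a sound action pays $\frac12+\frac12\mathrm{Bernoulli}(p)$, with $p=p_1$ for hits and $p=p_0$ otherwise.

Shifting a uniform law of width $B$ by $u_a$ costs at most $|u_a|/B$ in total variation. With the description above, the joint law of the hits and the history therefore changes by $o(1)$.

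Let $P_0$ be the same experiment with $p=p_0$ for hits as well. Under $P_0$, the history is independent of $\theta$ given the features. Every hit has $u_a>\tau$. For features satisfying (G1), this has conditional probability $(1+o(1))/K$. So the number $n^*$ of rounds in which a hit is played satisfies

$$\mathbb E_0\,n^*\le2T/K .$$

In version (a), the two experiments agree until a hit is played. Hence $P_1(n^*\ge1)=P_0(n^*\ge1)\le0.1$.

In version (b), the chain rule gives

$$\mathrm{KL}(P_0\|P_1)=\mathbb E_0[n^*]\,\mathrm{kl}(p_0,p_1)\le\frac{2T}{K}\cdot\frac{16\Delta^2}{3}<0.02 .$$

By the inequalities of Pinsker and Markov, $P_1(n^*\ge T/2)\le0.1+4/K$.

In both versions, with probability at least $0.29-o(1)$, a hit exists and at least $T/2$ rounds go to other actions. Each such round costs at least $(p_1-p_0)/2-2N^{-2}$. The regret is $\Omega((p_1-p_0)T)$, which gives both bounds. ∎

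### E. Proofs of Theorem 3 and Corollary 1

*Upper bound.* Lemma 1 applies with $\pi=1/(d\Lambda)$. On $\mathcal G$, one play reveals the mean reward of an action to within $1/T$. By (3), every algorithm on the rounded instance satisfies

$$R_T^{\rm Bay}\le O(d\Lambda^2)+2\sum_t\varepsilon_t.\tag{4}$$

This proves the bound for GCL-PS. Combined with the lower bound below, it also proves Corollary 1.

*Lower bound.* By Theorem 1, it suffices to treat an arbitrary algorithm on the smooth instance. We may let it observe $\mu_a$ whenever it plays $a$.

Put $b=3\sqrt\Lambda$. If $|u_a|\le b$, the range $[u_a-d,u_a]$ of $\mu_a$ contains the fixed interval $C=[b-d,-b]$, which has probability $1-2b/d$.

Consider an auxiliary experiment in which each action is independently *transparent* with probability $2b/d$. Playing an action reveals its type. A transparent action also reveals $u_a$, and its $\mu_a$ is uniform on $[u_a-d,u_a]\setminus C$. For any other action, $\mu_a$ is uniform on $C$, independently of $\theta$. This experiment can be coupled to agree with the smooth instance on (G2).

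Let $\Pi_t$ project onto the span of the transparent actions played by round $t$. In the auxiliary experiment, the conditional law of $\theta$ after round $t$ is $\mathcal N(\Pi_t\theta,I-\Pi_t)$.

We use the restricted isometry property of Gaussian matrices [24]. For $\delta_0=10^{-4}$, there is $c>0$ such that, with probability $1-o(1)$, every set of at most $k=\lfloor cd/\ln K\rfloor$ feature vectors has a Gram matrix with spectrum in $[1-\delta_0,1+\delta_0]$. Fix such features. The projection of $x_a$ onto the span of at most $k-1$ other features then has squared norm at most $2\delta_0$.

Here $k\asymp\sqrt T$, whereas the expected number of transparent actions played is at most $2bT/d=O(\sqrt{T/\ln T})$. With probability $1-o(1)$, fewer than $k$ are played.

Fix $a$. Stop the process $x_a^{\mathrm T}\Pi_t\theta$ just before $a$ is first played or a $k$th transparent score is revealed. Its increments are conditionally centered Gaussians, and their variances sum to $\|\Pi_tx_a\|^2\le2\delta_0$. By the exponential martingale inequality, it ever exceeds $0.05\sqrt{\ln T}$ with probability at most $T^{-6}$. This permits a union bound over the $T^2$ actions.

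When an action $a$ is first chosen in round $t$, the residual $u_a-x_a^{\mathrm T}\Pi_{t-1}\theta$ is conditionally a centered Gaussian with variance at most $1+\delta_0$. It exceeds $1.45\sqrt{\ln T}$ with probability at most $T^{-1.05}$. So, with probability $1-o(1)$, every action played in the smooth instance has $\mu_a\le u_a\le1.5\sqrt{\ln T}$. Its mean reward is then $o(1)$.

On the other hand, fix $\theta$ satisfying (G1). Each action independently has $u_a\ge1.7\sqrt{\ln T}$ and $y_a\ge-1$ with probability $T^{-1.945-o(1)}$. With probability $1-o(1)$, one of the $T^2$ actions does, and its mean reward is $1-o(1)$. The regret is therefore $(1-o(1))T$. ∎

### F. Proof of Theorem 4

The claimed bound is $O(\delta T)$, so we may assume that $\delta$ is below a small constant. The parameter choices give

$$Jd+n=O(d^7\Gamma^3R^2/\delta^4)=O(\delta^2T).\tag{5}$$

In particular, $Jd+n\le T$. If $S_0$ contains all actions, the result follows from (5) and the bound for MOSS. Assume that it does not.

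*Step 1: The $n$ best scores suffice.* Let $\mathrm{Top}$ be the set of the $n$ actions with largest $u_a$, or all actions if $K<n$. Let $F$ be the distribution function of $y_a$. Fix $\theta$ and a level $m$, and consider the first $n$ rounds of any algorithm. We claim that

$$\mathbb P\Big(\max_{t\le n}\mu_{A_t}\le m\,\Big|\,\theta\Big)\ge\prod_{a\in\mathrm{Top}}F(m-u_a).\tag{6}$$

We may assume that the right side is positive, in which case all $F(m-u_a)$ are positive. The product of $\mathbf 1\{\mu_a\le m\}/F(m-u_a)$ over the distinct actions played is a martingale with mean one. Its denominator is at least the right side of (6). Taking expectations proves the claim.

Thus $\max_{\mathrm{Top}}\mu_a$ stochastically dominates the best value found in $n$ rounds. Applying this to an algorithm with regret at most $R$ gives

$$\mathbb E\bar g(\mu_{A^*})-\mathbb E\bar g\big(\max_{\mathrm{Top}}\mu_a\big)\le R/n\le\delta.\tag{7}$$

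*Step 2: Half of the spanners survive.* Each deletion multiplies $\det M$ by less than $1-\eta$. Also $\lambda^d\le\det M\le\lambda^de^{d\Gamma}$ at all times. So there are at most $d\Gamma/\eta\le J/2$ deletions, and at least $J/2$ spanners lie entirely in $S$.

*Step 3: The regression is accurate.* For $b\in S$, put $Z_b=V_b-u_b$. These variables are i.i.d., because $S$ depends only on the features. Let $E=\{b\in S:Z_b\in[z,z+w]\}$. Set $s_b=q-1$, $q-\frac12$ or $q$ according as $Z_b$ is below, inside or above this interval. Then $\mathbb Es_b=0$.

With probability $1-O(1/T)$, we have $\|\theta\|_\infty\le L$ and

$$\Big\|\sum_{b\in S}s_bx_b\Big\|_{M^{-1}}\le\sqrt{d\Gamma},\qquad|E|\le2pJd,\qquad p\lambda I+\sum_{b\in E}x_bx_b^{\mathrm T}\succeq\frac p2M.\tag{8}$$

The first bound is Hoeffding's inequality for each coordinate of $M^{-1/2}\sum_bs_bx_b$. The second is the Chernoff bound.

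The third follows from the matrix Chernoff bound [25]: a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\eta$ and with total mean $pI$, has an eigenvalue below $p/2$ with probability at most $de^{-p/(8\eta)}$. Apply it after conjugating by $M^{-1/2}$ and splitting the deterministic term into small pieces.

Work on this event, and let $v=\hat\theta-\theta$ and $t_b=x_b^{\mathrm T}v$. Moving from $\theta$ to $\hat\theta$ changes the loss of $b\notin E$ by at least $-s_bt_b$, by convexity. It changes the loss of $b\in E$ by at least $-s_bt_b+\frac12|t_b|-w$. Since $\hat\theta$ is a minimizer, (8) gives

$$\tfrac12\sum_{b\in E}|t_b|\le\sqrt{d\Gamma}\,\|v\|_M+2pJd\,w.\tag{9}$$

Suppose first that $\lambda\|v\|^2\le\frac14\|v\|_M^2$. Then (8) gives $\sum_{E}t_b^2\ge\frac p4\|v\|_M^2$. The deletion rule ensures $|t_b|\le\sqrt\eta\,\|v\|_M$. So the left side of (9) is at least $p\|v\|_M/(8\sqrt\eta)$. Since $\sqrt{d\Gamma}\le p/(16\sqrt\eta)$, we obtain

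$$\|v\|_M\le32Jd\sqrt\eta\,w.$$

In the other case, $\|v\|_M^2\le4\lambda\|v\|^2\le16\lambda dL^2$.

For $a\notin S_0$, each surviving spanner gives $(x_a^{\mathrm T}v)^2\le4d\sum_{b\in S_j}t_b^2$. Averaging over these disjoint spanners gives $(x_a^{\mathrm T}v)^2\le(8d/J)\|v\|_M^2$. Using $J\eta\le3d\Gamma$ and $J\ge128d^2$, we conclude in both cases that

$$|x_a^{\mathrm T}\hat\theta-u_a|\le r:=160\,d^2\sqrt\Gamma\,w+\frac1{LT}\qquad\text{for all }a\notin S_0.\tag{10}$$

*Step 4: This error costs little.* Let $W_0=\max_{S_0}\mu_a$. Let $W_1$ be the largest $\mu_a$ among the $n$ actions outside $S_0$ with the best true scores, or among all of them if fewer remain. Then $\max\{W_0,W_1\}\ge\max_{\mathrm{Top}}\mu_a$.

Under (10), the $i$th selected action outside $S_0$ has a true score at least the $i$th best score outside $S_0$ minus $2r$. The latent effects outside $S_0$ are i.i.d., and independent of $\theta$, $W_0$ and the regression data. So, conditionally on these, the best value on the shortlist stochastically dominates $\max\{W_0,W_1-2r\}$. By monotonicity, the expected loss relative to $\max\{W_0,W_1\}$ is at most

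$$\mathbb E[\bar g(W_1)-\bar g(W_1-2r)]+O(1/T).$$

The term $1/(LT)$ in $r$ contributes at most $2/T$, since $\bar g$ is $L$-Lipschitz. If $w=0$, there is no other contribution.

If $w>0$, put $s=320\,d^2\sqrt\Gamma\,w$. By the minimality of $w$, the variable $Z$ falls in any interval of length $w/2$ with probability less than $\alpha$. It therefore falls in any interval of length $s$ with probability $O(d^2\sqrt\Gamma\alpha)$.

Let $\epsilon$ be one independent noise term. Given $\theta$, the variable $W_1+\epsilon$ equals one of at most $n$ variables $u_a+y_a+\epsilon$, each distributed as a shift of $Z$. A union bound gives

$$\mathbb E[\bar g(W_1)-\bar g(W_1-s)]=\int\mathbb P(m\le W_1+\epsilon<m+s)\,dg(m)=O(nd^2\sqrt\Gamma\alpha)=O(\delta).$$

Together with (7), the best action on the shortlist is within $O(\delta+1/T)$ of optimal in expectation. The plays for the regression cost at most $Jd$, and MOSS costs $O(\sqrt{(Jd+n)T})$. By (5), the total regret is $O(\delta T)$. ∎
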